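\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\khat}{\widehat{k}}
\newcommand{\ktilde}{\widetilde{k}}
\newcommand{\ahat}{\widehat{\alpha}}
\newcommand{\psihat}{\widehat{\psi}}
\newcommand{\that}{\widehat{\theta}_n}
\newcommand{\ttil}{\widetilde{\theta}_n}
\newcommand{\Ginf}{\Gamma^{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\title{Oracle Inequalities for the Super Learner\\ with Standard Pseudo-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

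\begin{abstract}
With right-censored data, the conditional Restricted Mean Survival Time (RMST) can be estimated by computing jackknife pseudo-observations once, on the whole sample, and passing them to a super learner. The training responses then depend on the validation fold. Cwiling, Perduca and Bouaziz (2024) proved an oracle inequality for a sample-split variant with bounded pseudo-observations, and conjectured that a similar result holds for the standard algorithm. We settle this conjecture. For $K$ arbitrary bounded learners and folds of size $m$, we prove an oracle inequality for the true prediction risk with a remainder of order $(\log K+\kappa_m)/m$, where $\kappa_m$ is a truncated chi-square measure of dependence between the event time and the covariates. No bound on the pseudo-observations is assumed, and Q-aggregation gives leading constant one. The coefficient $\kappa_m$ is bounded whenever the conditional hazard is bounded, so the conjecture holds in that case. It is false in general: the term $\kappa_m/m$ is attained. Moreover, when the event and censoring times have continuous positive densities, the algorithm matches the oracle asymptotically for all libraries if and only if the joint law of the restricted time and the covariates is absolutely continuous with respect to the product of its marginals.

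\medskip
\textbf{Keywords:} Right-censoring, RMST, pseudo-observations, super learner, oracle inequality, data leakage.
\end{abstract}

\section{Introduction}

Many medical and industrial studies aim to predict, from covariates, how long a subject will remain free of an event. Since follow-up is limited, the time to the event is usually truncated at a fixed horizon, and its best predictor in mean square is the conditional Restricted Mean Survival Time (RMST). The pseudo-observations of \citet{andersen} turn this into an ordinary regression problem. Each censored outcome is replaced by a jackknife value of the Kaplan-Meier estimator, after which any regression method can be run. Their asymptotic theory was developed, with parametric estimating equations in view, by \citet{graw}, \citet{jacobsen} and \citet{overgaard}.

The choice among regression methods can be left to the super learner \citep{vdl07}, which selects or combines the members of a library by cross-validation. It is justified by oracle inequalities, which compare its risk with that of the best member of the library \citep{dudoit,vdv}. For censored data, such inequalities are known for inverse probability weighted and doubly robust losses \citep{vdl03,keles}, and for a loss defined on the observed data \citep{munch}. For the quadratic loss with bounded estimated responses, \citet{lan} obtained leading constant one by Q-aggregation. All these results require the candidates to be trained independently of the validation data.

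Super learners based on pseudo-observations were proposed by \citet{sachs} and, for the RMST, by \citet{cwiling}. The latter authors recommend computing the pseudo-observations once, before the folds are formed. Every training response then depends on the validation fold, so the independence requirement fails. They therefore proved their main theorem for another algorithm, based on \emph{split} pseudo-observations, and left the standard algorithm as a conjecture supported by simulations (their Section~4.2). Preprocessing the whole sample is known to bias cross-validation \citep{moscovich}, and a learner can exploit even a very small leak of the validation responses \citep{austin}. It is thus not enough to know that the two kinds of pseudo-observations are numerically close.

In this work, we determine when the conjecture holds. The main idea is that pseudo-observations can reveal the validation times, but are computed without the validation covariates. The damage is therefore limited by what the times say about the covariates. Section~\ref{sec:pobs} gives a finite sample approximation of the pseudo-observations. Section~\ref{sec:SL} contains the oracle inequality for the standard algorithm, together with a stronger guarantee for the split algorithm. Section~\ref{sec:opt} shows that our remainder is attained, and gives a necessary and sufficient condition for the oracle property. Proofs are collected in Section~\ref{sec:proofs}.

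\section{Pseudo-observations}\label{sec:pobs}

Let $T^*>0$ be the event time, $C>0$ the censoring time and $Z\in\mathbb{R}^d$ the covariates. From $n\ge2$ independent copies of $(T^*,C,Z)$ we observe $O_i=(T_i,\delta_i,Z_i)$, where $T=T^*\wedge C$ and $\delta=\ind{T^*\le C}$. Atoms and ties are allowed. For a fixed horizon $\tau>0$, we write
\[
Y=T^*\wedge\tau,\qquad X=T\wedge\tau,\qquad g=\Prob(C\ge\tau),\qquad h=\Prob(T\ge\tau)\le g .
\]
The RMST is $\psi^*(Z)=\E[Y\mid Z]$. We work throughout under the following assumption, which is also in force in \citet{cwiling}.

\begin{assumption}[Independent censoring]\label{ass}
$C$ is independent of $(T^*,Z)$, and $h>0$.
\end{assumption}

Let $\hat S$ be the Kaplan-Meier estimator of $S(t)=\Prob(T^*>t)$, kept constant after the last observation, and let $\hat S^{-i}$ be its version without $O_i$. The standard pseudo-observations are
\begin{equation}\label{eq:pobs}
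\Gamma_i=n\hat\mu-(n-1)\hat\mu^{-i},\qquad \hat\mu=\int_0^\tau\hat S(t)\,dt,\qquad \hat\mu^{-i}=\int_0^\tau\hat S^{-i}(t)\,dt .
\end{equation}
They are functions of $(Y_j,C_j)_{j\le n}$ alone. The split pseudo-observation of $O_i$ is given by the same formula, applied to the sample made of $O_i$ and a separate set of observations.

Pseudo-observations are generally not bounded uniformly in $n$. Suppose that, for some $a<b<\tau$, the events $\{T\le a,\delta=0\}$ and $\{a<T\le b,\delta=1\}$ have positive probability. Then, with positive probability, $n-2$ subjects are censored by time $a$, one fails at a time $t\in(a,b]$, and the remaining subject $i$ has $T_i\ge\tau$. In that case $\hat\mu=(t+\tau)/2$ and $\hat\mu^{-i}=t$, so that
\begin{equation}\label{eq:unbounded}
\Gamma_i\ge n(\tau-b)/2 .
\end{equation}

We will use a mean square approximation instead of an almost sure bound. Let $w(t)=1/\Prob(C\ge t)$, let $q(t)=\E[Y\mid T^*>t]$ for $t<\tau$, and let $q(\tau)=\tau$. Define
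\begin{equation}\label{eq:F}
F_{x,\delta}(w,q)=q(0)+\int_{(0,x]}w\,dq-\delta\,w(x)\big(q(x)-x\big),\qquad \Ginf=F_{X,\delta}(w,q).
\end{equation}
The variable $\Ginf$ is a function of $(Y,C)$. It is the familiar first order limit of a pseudo-observation \citep{jacobsen,bouaziz}, and a covariate-free case of the transformation of \citet{rubin}. The first identity below is known. What we need in addition is the finite sample bound \eqref{eq:xi}.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:Ginf}
\E[\Ginf\mid Y,Z]=Y,\qquad |\Ginf|\le\tau/g,\qquad \E[(\Ginf)^2\mid Y]\le2\tau^2/g .
\end{equation}
Moreover, for all $n\ge2$, the remainders $\xi_i=\Gamma_i-\Ginf_i$ satisfy
\begin{equation}\label{eq:xi}
\E[\xi_i^2]\le\frac{2000\,\tau^2}{nh^3}\cdot
\end{equation}
\end{proposition}

\section{Super Learner}\label{sec:SL}

The indices are divided, independently of the data, into $V\ge2$ folds $I_1,\dots,I_V$ of size $m=n/V$. We treat the folds as fixed. The library contains $K_n\ge2$ learners, and $\psihat_k^v$ denotes the function returned by the $k$-th learner when the $v$-th fold is held out. Learners are jointly measurable in their input and in $z$, and may use independent randomization. For $\alpha$ in the simplex $\mathbb S=\{\alpha\in[0,1]^{K_n}:\sum_k\alpha_k=1\}$, let $\psihat_\alpha^v=\sum_k\alpha_k\psihat_k^v$. The cross-validated criterion and the cross-validated conditional risk are
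\[
\that(\alpha)=\frac1n\sum_{v=1}^V\sum_{i\in I_v}\big(\Gamma_i-\psihat_\alpha^v(Z_i)\big)^2,\qquad
\ttil(\alpha)=\frac1V\sum_{v=1}^V\int\big(y-\psihat_\alpha^v(z)\big)^2dP_{Y,Z}(y,z).
\]
We identify $k$ with the $k$-th vertex of $\mathbb S$. The oracle selector $\ktilde$ minimizes $\ttil(k)$, and the optimal risk is $\theta^*=\E[(Y-\psi^*(Z))^2]$. Both refer to the true restricted times. As in \citet{dudoit} and \citet{cwiling}, the results concern $\ttil$ and not a final refit on all the data. By convexity, $\ttil(\alpha)$ bounds the risk of the predictor $V^{-1}\sum_v\psihat^v_\alpha$.

\subsection{The known result for split pseudo-observations}

In the split algorithm, the pseudo-observations of the validation fold are computed from a second fold, and the learners are trained on the other $V-2$ folds. Let $\ttil^{\rm po}$ and $\theta_1^*$ be the analogues of $\ttil$ and $\theta^*$ with a split pseudo-observation in place of $Y$. Theorem~2 of \citet{cwiling} assumes that the learners and the split pseudo-observations are almost surely bounded by some $M\ge\tau$. It states that, for all $\gamma>0$, the selected index $\khat$ satisfies
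\begin{equation}\label{eq:old}
\E[\ttil^{\rm po}(\khat)-\theta_1^*]\le(1+2\gamma)\E\big[\min_k\ttil^{\rm po}(k)-\theta_1^*\big]
+4(1+\gamma)^2\Big(\frac83+\frac{16}\gamma\Big)M^2\,\frac{1+\log K_n}{m}\cdot
\end{equation}
Their Corollary~2.1 passes to the true risk, at the price of terms that vanish at an unspecified rate. In the situation of \eqref{eq:unbounded}, the bound $M$ must be at least $(m+1)(\tau-b)/2$, and the remainder in \eqref{eq:old} then grows with $m$.

\subsection{Super learner on standard pseudo-observations}

We study Algorithm~\ref{algo}. Its selector $\khat$ is that of Algorithm~1 in \citet{cwiling}, and $\ahat$ is their continuous super learner with convex weights. We let the learners see $(T_i,\delta_i)$ as well as $(\Gamma_i,Z_i)$, so the library may also contain survival models. The weights $\ahat^Q$ are those of Q-aggregation \citep{dai,lecue}.

\begin{algorithm}[H]
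\begin{algorithmic}
\REQUIRE Data $O_1,\dots,O_n$, folds $I_1,\dots,I_V$, a library of $K_n$ learners.
\STATE \textbf{1.} Compute $\Gamma_1,\dots,\Gamma_n$ from the whole sample by Equation~\eqref{eq:pobs}.
\STATE \textbf{2.} For each $v$ and $k$, obtain $\psihat_k^v$ by training learner $k$ on $\{(O_i,\Gamma_i):i\notin I_v\}$.
\STATE \textbf{3a. Discrete super learner.} Let $\khat$ minimize $\that(k)$.
\STATE \textbf{3b. Continuous super learner.} Let $\ahat$ minimize $\that(\alpha)$ over $\mathbb S$.
\STATE \textbf{3c. Q-aggregation.} Let $\ahat^Q$ minimize $\frac12\that(\alpha)+\frac12\sum_k\alpha_k\that(k)$ over $\mathbb S$.
\end{algorithmic}
\caption{Super learner on standard pseudo-observations}\label{algo}
\end{algorithm}

The cost of step 1 is described by a single coefficient. In the Lebesgue decomposition of $P_{Y,Z}$ with respect to $P_Y\otimes P_Z$, let $\ell$ be the density of the absolutely continuous part. Set $\ell=+\infty$ on a $P_Y\otimes P_Z$-null set that carries the singular part, and define
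\begin{equation}\label{eq:kappa}
\kappa_m=\E\big[\ell(Y,Z)\wedge m\big].
\end{equation}
Then $\kappa_m\le1+\chi^2(P_{Y,Z}\,\|\,P_Y\otimes P_Z)$. As $m\to\infty$, the ratio $\kappa_m/m$ decreases to the mass of the singular part.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and that the learners in Algorithm~\ref{algo} satisfy $|\psihat_k^v|\le M$ for some $M\ge\tau$. Let
\[
\rho_n=M^2\,\frac{\log K_n+\kappa_m}{gm}+\frac{\tau^2}{nh^3}\cdot
\]
\begin{description}
\item[Finite sample result.] There is a numerical constant $c$ such that, for all $\gamma>0$,
\begin{align}
\E\Big[\Big(\ttil(\khat)-\theta^*-(1+2\gamma)\big(\ttil(\ktilde)-\theta^*\big)\Big)_+\Big]&\le c\,\frac{(1+\gamma)^2}{\gamma}\,\rho_n,\label{eq:disc}\\
\E\Big[\Big(\ttil(\ahat^Q)-\ttil(\ktilde)\Big)_+\Big]&\le c\,\rho_n,\label{eq:Q}\\
\E\Big[\ttil(\ahat)-\min_{\alpha\in\mathbb S}\ttil(\alpha)\Big]&\le c\,M\sqrt{\rho_n}.\label{eq:conv}
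\end{align}
\item[Asymptotic results.] If $\rho_n/\E[\ttil(\ktilde)-\theta^*]\to0$, then
\[
\frac{\E[\ttil(\khat)-\theta^*]}{\E[\ttil(\ktilde)-\theta^*]}\to1 .
\]
If $\rho_n/(\ttil(\ktilde)-\theta^*)\to0$ in probability, then $(\ttil(\khat)-\theta^*)/(\ttil(\ktilde)-\theta^*)\to1$ in probability.
\end{description}
\end{theorem}

The learners need not be stable, continuous or of limited complexity, and truncating their predictions to $[0,\tau]$ gives $M=\tau$. The proof yields $c=8\cdot10^4$, which we have not tried to optimize. In the usual survival models, $\kappa_m$ is bounded by a constant that does not involve the dimension $d$.

\begin{ex}\label{ex:env}
Suppose that $\Prob(Y\in\cdot\mid Z)\le\nu$ almost surely, for a finite measure $\nu$. Then $\kappa_m\le\nu([0,\tau])$. Indeed, with densities taken with respect to $\nu$, we have $\ell(y,z)=p(y\mid z)/p(y)\le1/p(y)$ and $\E[1/p(Y)]\le\nu([0,\tau])$. In particular, $\kappa_m\le D$ if $Y$ takes at most $D$ values. If the conditional hazard of $T^*$ is at most $\bar\lambda$ on $(0,\tau)$, then so is its conditional density, and $\kappa_m\le1+\tau\bar\lambda$.
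\end{ex}

\begin{ex}
Suppose that $\Prob(T^*>t\mid Z)=\exp(-\Lambda_0(t)e^{\beta(Z)})$, where the baseline is arbitrary and $\beta$ is any function with values in an interval of length $r$. Given $Z$, the variable $Y$ is distributed as a fixed function of $\log E-\beta(Z)$, with $E$ standard exponential. The density of $\log E$ is unimodal with maximum $1/e$, so the upper envelope of its shifts has integral at most $1+r/e$. Example~\ref{ex:env} gives
\[
\kappa_m\le1+r/e .
\]
Both simulation schemes of \citet{cwiling} have $r\le30$, hence $\kappa_m<13$.
\end{ex}

\subsection{Split pseudo-observations and other variants}

The coefficient $\kappa_m$ disappears when the learners are kept from seeing the validation times.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, its conclusions also hold in the following cases, possibly with another numerical constant.
\begin{enumerate}
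\item[(a)] The learners use only $\{O_i:i\notin I_v\}$, from which they may compute their own pseudo-observations, and $\that$ is unchanged. Then $\kappa_m$ is replaced by $0$.
\item[(b)] The split algorithm is used. Then $\rho_n$ is replaced by $M^2\log K_n/(gm)+\tau^2/(mh^3)$.
\item[(c)] In step 2, the learners receive $\Gamma_i+\sigma\epsilon_i$ instead of $\Gamma_i$, where $\sigma>0$ and the $\epsilon_i$ are independent standard normal variables drawn independently of the data. Then $\kappa_m$ is replaced by $\tau^2/(\sigma^2h^3)$.
\end{enumerate}
\end{corollary}

In each case, the oracle is the best learner trained as described. Part (b) improves on \eqref{eq:old} for the same algorithm: it gives the rate $\log K_n/m$ for the true risk, and it assumes no bound on the pseudo-observations. Part (a) shows that this rate does not require a separate Kaplan-Meier fold.

\section{Optimality}\label{sec:opt}

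\subsection{Size of the remainder}

The next result shows that the term in $\kappa_m$ reflects the actual behavior of Algorithm~\ref{algo}. A learner can overfit a validation fold that it sees only through the training pseudo-observations, and thereby be preferred to the true RMST.

\begin{theorem}\label{thm:lower}
There are numerical constants $c_1,c_2>0$ with the following property. Let $g\in(0,1/2]$, let $V\ge2$, $m\ge1$ and $D\ge1$ be integers, and let $n=Vm$. In each case below there exist a law satisfying Assumption~\ref{ass}, with $\Prob(C\ge\tau)=g$ and $h=g/2$, and a library bounded by $M=2\tau$ that contains $\psi^*$, for which the stated properties hold.
\begin{enumerate}
\item[(a)] If $c_2/(Vg^2)\le D\le gm$, then $K_n=2$, $\kappa_m\le D+1$, the learners use only the pairs $(\Gamma_i,Z_i)$, and
\[
\E[\ttil(\khat)-\theta^*]\ge c_1\tau^2\frac{D}{gm}\cdot
\]
The same bound holds for $\ahat$ and $\ahat^Q$.
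\item[(b)] If $c_2/g^2\le D\le gn$, then $K_n=2^D+1$, $\kappa_m\le2$, and $\E[\ttil(\khat)-\theta^*]\ge c_1\tau^2D/(gn)$.
\end{enumerate}
\end{theorem}

In both cases $\ttil(\ktilde)=\theta^*$. In case (a), $\rho_n$ is at most a numerical multiple of $\tau^2D/(gm)$. Hence, over this range, the remainder $\rho_n$ in \eqref{eq:disc} and \eqref{eq:Q} is attained up to a numerical factor, including its dependence on $g$ and on the fold size. Case (b) shows the same for the term in $\log K_n$ in \eqref{eq:disc}, when $V$ is fixed.

\subsection{A necessary and sufficient condition}

We now fix the law of the data and $V$, and let $m\to\infty$. We say that Algorithm~\ref{algo} has the \emph{oracle property} if
\[
\E[\ttil(\khat)-\ttil(\ktilde)]\to0
\]
for every uniformly bounded sequence of libraries with $\log K_n/n\to0$. This is the asymptotic conclusion of Corollary~2.1 in \citet{cwiling}. By Corollary~\ref{cor}(b), the split algorithm has this property under Assumption~\ref{ass} alone.

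\begin{theorem}\label{thm:iff}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] If $P_{Y,Z}\ll P_Y\otimes P_Z$, then Algorithm~\ref{algo} has the oracle property.
\item[(b)] Suppose that the marginal laws of $T^*$ and $C$ have continuous positive densities on $(0,\tau)$, and that $P_{Y,Z}\not\ll P_Y\otimes P_Z$. Then there are $\eta>0$ and a library of two uniformly bounded learners such that
\[
\ttil(\ktilde)=\theta^*\ \text{ for all }n,\qquad \liminf_{n\to\infty}\Prob\big(\ttil(\khat)-\theta^*\ge\eta^2\big)>0 .
\]
If $Y$ is a function of $Z$, these learners can be taken to use only the pairs $(\Gamma_i,Z_i)$.
\end{enumerate}
\end{theorem}

For instance, part (b) applies when $T^*$ and $C$ are independent exponential variables and $Z=T^*$. The conjecture is therefore false if it is read, like \eqref{eq:old}, as a statement about all laws and all libraries. The learners in Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:iff}(b) are tailored to the law and rely on exact arithmetic. They mark the limits of a guarantee for arbitrary libraries, and do not show that common regression methods fail.

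\section{Conclusion}

Computing the pseudo-observations once, before cross-validation, adds a term of order $\kappa_m/m$ to the oracle inequality of the super learner. When the conditional hazard is bounded, or in a proportional hazards model with bounded log relative risk, this term does not change the usual rate, whatever the library. This justifies in such models the practice recommended by \citet{cwiling}. The term cannot be removed in general. If the covariates nearly determine the event time, a guarantee free of $\kappa_m$ is recovered by recomputing the training pseudo-observations within each training set, or by adding noise to them.

The proofs use independent censoring, and they use that step 1 of the algorithm does not involve the covariates. They do not cover pseudo-observations built from a covariate-dependent censoring model. We also do not claim that the power of $h$ in the second term of $\rho_n$ is optimal.

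\section{Technical Results}\label{sec:proofs}

Call a pair $(w,q)$ \emph{admissible} on $[0,x]\subset[0,\tau]$ if $w$ is nondecreasing and left-continuous with $w(0)=1$, and $q$ is nondecreasing and right-continuous with $t\le q(t)\le\tau$. The pair in \eqref{eq:F} is admissible on $[0,\tau]$.

\begin{lemma}\label{lem:F}
For admissible pairs $(w,q)$ and $(w',q')$ on $[0,x]$, we have $|F_{x,\delta}(w,q)|\le\tau w(x)$ and
\[
|F_{x,\delta}(w',q')-F_{x,\delta}(w,q)|\le2\tau\sup_{[0,x]}|w'-w|+2w(x)\sup_{[0,x]}|q'-q| .
\]
\end{lemma}

\begin{proof}
The sum of the first two terms in \eqref{eq:F} lies in $[0,\tau w(x)]$, and so does the subtracted term. This gives the first claim. Next, $|F_{x,\delta}(w',q')-F_{x,\delta}(w,q')|\le2\tau\sup|w'-w|$ directly from \eqref{eq:F}. Finally, let $u=q'-q$ and write $w(s)=1+\omega([0,s))$ for a positive measure $\omega$. By Fubini's theorem,
\[
F_{x,\delta}(w,q')-F_{x,\delta}(w,q)=(1-\delta)w(x)u(x)-\int_{[0,x)}u\,d\omega,
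\]
which is at most $2w(x)\sup|u|$ in absolute value.
\end{proof}

Let $R(s)=\#\{j:T_j\ge s\}$ and $\hat\lambda(s)=\#\{j:T_j=s,\delta_j=1\}/R(s)$, with $0/0=0$. Define $\hat\lambda^{-i}$ in the same way without $O_i$, and set
\[
\hat w(s)=\frac{n\hat S(s-)}{R(s)},\qquad \hat q_i(s)=s+\int_s^\tau\prod_{s<u\le t}\big(1-\hat\lambda^{-i}(u)\big)\,dt .
\]
The next lemma is an exact counterpart of the approximation in Proposition~1 of \citet{bouaziz}. A related finite sample identity, for the Aalen-Johansen estimator itself, is given by \citet{mao}.

\begin{lemma}\label{lem:exact}
The pair $(\hat w,\hat q_i)$ is admissible on $[0,X_i]$, and $\Gamma_i=F_{X_i,\delta_i}(\hat w,\hat q_i)$.
\end{lemma}

\begin{proof}
The function $\hat w$ is a left-continuous step function with $\hat w(0)=1$. Just after a time $s<X_i$, it is multiplied by $R(s)(1-\hat\lambda(s))/R(s+)\ge1$. The function $\hat q_i$ is a right-continuous step function with $\hat q_i(0)=\hat\mu^{-i}$ and $s\le\hat q_i(s)\le\tau$. Its jump at $s$ is $\hat\lambda^{-i}(s)(\hat q_i(s)-s)\ge0$. Hence the pair is admissible.

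For $s\le T_i$ we have $\hat\lambda(s)-\hat\lambda^{-i}(s)=(\delta_i\ind{T_i=s}-\hat\lambda^{-i}(s))/R(s)$, and for $s>T_i$ this difference is zero. Telescoping the two products gives
\[
\hat S(t)-\hat S^{-i}(t)=\sum_{s\le t}\hat S(s-)\big(\hat\lambda^{-i}(s)-\hat\lambda(s)\big)\prod_{s<u\le t}\big(1-\hat\lambda^{-i}(u)\big).
\]
Integrating over $t\in[0,\tau]$, we obtain
\[
n(\hat\mu-\hat\mu^{-i})=\sum_{s\le X_i}\hat w(s)\big(\hat\lambda^{-i}(s)-\delta_i\ind{T_i=s}\big)\big(\hat q_i(s)-s\big).
\]
The identity follows, since $\Gamma_i=\hat\mu^{-i}+n(\hat\mu-\hat\mu^{-i})$ and $\hat q_i(\tau)=\tau$.
\end{proof}

The next two lemmas deal with the dependence between the learners and the validation fold. Fix a fold $I_v$. We write $P_m$ for the average over $i\in I_v$, $P$ for integration with respect to a new copy of $(Y,C,Z)$, and $\|\cdot\|$ for the norm of $L^2(P_Z)$. For a function $\phi$ of $z$, let $\Pi\phi(y)=\int\phi(z)P_{Z\mid Y=y}(dz)$. The truncated second moment argument below comes from the soft covering lemma of information theory \citep{hayashi,cuff}. We need a weighted version that keeps track of $\|\phi\|$.

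\begin{lemma}\label{lem:cover}
Let $u=u(Y,C)$ be bounded, with $\E[|u|\mid Y]\le s_1$ and $\E[u^2\mid Y]\le s_2$. For each $\eta>0$ there is a random variable $W\ge0$ such that, almost surely, for all measurable $\phi$ with $|\phi|\le1$,
\[
\big|P_m[u\,\Pi\phi]-P[u\phi]\big|\le\eta\|\phi\|^2+W,\qquad\text{and}\qquad \E[W]\le\max\Big\{\frac{s_2}{4\eta},2s_1\Big\}\frac{\kappa_m}{m}\cdot
\]
\end{lemma}

\begin{proof}
Let $\ell_m$ equal $\ell$ on $\{\ell\le m\}$ and $0$ elsewhere, and let $\pi_m(y)=\Prob(\ell(Y,Z)>m\mid Y=y)$. For $y$ outside a $P_Y$-null set, the restriction of $P_{Z\mid Y=y}$ to $\{z:\ell(y,z)\le m\}$ has density $\ell_m(y,\cdot)$ with respect to $P_Z$. For such $y$ and all $\phi$,
\[
\Big|\Pi\phi(y)-\int\phi(z)\ell_m(y,z)P_Z(dz)\Big|\le\pi_m(y).
\]
By Assumption~\ref{ass}, $P[u\phi]=P[u\,\Pi\phi]$. Put $\Xi(z)=(P_m-P)[u\,\ell_m(\cdot,z)]$. The Cauchy-Schwarz inequality gives
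\[
\big|(P_m-P)[u\,\Pi\phi]\big|\le\|\phi\|\,\|\Xi\|+(P_m+P)[|u|\pi_m].
\]
We may therefore take $W=\|\Xi\|^2/(4\eta)+(P_m+P)[|u|\pi_m]$. For each $z$, $\Xi(z)$ is a centered mean of $m$ independent variables, so
\[
\E\|\Xi\|^2\le\frac{s_2}m\iint\ell_m^2\,dP_Y\,dP_Z=\frac{s_2}m\,\E[\ell_m(Y,Z)].
\]
The second term of $W$ has mean at most $2s_1\Prob(\ell(Y,Z)>m)$. We conclude with $\kappa_m=\E[\ell_m(Y,Z)]+m\Prob(\ell(Y,Z)>m)$.
\end{proof}

Let $\mathcal F_v$ be generated by the triplets $(T_i^*,C_i,Z_i)$ for $i\notin I_v$, the pairs $(Y_i,C_i)$ for $i\in I_v$, and the randomization of the learners. All the $\Gamma_i$ are $\mathcal F_v$-measurable, hence so are the functions $\psihat_k^v$. By Assumption~\ref{ass}, given $\mathcal F_v$, the covariates $Z_i$, $i\in I_v$, are independent with laws $P_{Z\mid Y=Y_i}$.

\begin{lemma}\label{lem:max}
Let $b\ge1$, and let $a=a(Y,C)$ satisfy $|a|\le b$ and $\E[a^2\mid Y]\le b$. Let $\phi_1,\dots,\phi_J$ be $\mathcal F_v$-measurable random functions of $z$, bounded by $1$. For all $\epsilon\in(0,1]$,
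\[
\E\Big[\max_{j\le J}\Big(\big|(P_m-P)[a\phi_j]\big|-\epsilon\|\phi_j\|^2\Big)_+\Big]\le\frac{4b}{\epsilon m}\big(\log(2J+1)+\kappa_m\big).
\]
\end{lemma}

\begin{proof}
Set $\lambda=\epsilon/(4b)$, $A_j=P_m[a(\phi_j-\Pi\phi_j)]$ and $\sigma_j^2=P_m[a^2\Pi(\phi_j^2)]$. Given $\mathcal F_v$, the summands of $A_j$ are independent, centered and bounded by $2b\le1/\lambda$, and their variances add up to at most $m\sigma_j^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\big[\exp(\pm\lambda mA_j-\lambda^2m\sigma_j^2)\mid\mathcal F_v\big]\le1 .
\]
Hence $W_0=\max_j(|A_j|-\lambda\sigma_j^2)_+$ satisfies $\E[e^{\lambda mW_0}]\le2J+1$. By Jensen's inequality, $\E[W_0]\le\log(2J+1)/(\lambda m)$.

We now apply Lemma~\ref{lem:cover} twice. It holds for all $\phi$ simultaneously, so it applies to random functions. With $u=a$, $s_1=s_2=b$ and $\eta=\epsilon/2$, it gives
\[
\big|P_m[a\,\Pi\phi_j]-P[a\phi_j]\big|\le\frac\epsilon2\|\phi_j\|^2+W_1,\qquad \E[W_1]\le\frac{2b\kappa_m}{\epsilon m}\cdot
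\]
With $u=a^2$, $s_1=b$, $s_2=b^3$ and $\eta=b$, it gives
\[
\sigma_j^2\le P[a^2\phi_j^2]+b\|\phi_j^2\|^2+W_2\le2b\|\phi_j\|^2+W_2,\qquad \E[W_2]\le\frac{2b^2\kappa_m}m\cdot
\]
Here we used $\E[a^2\mid Y,Z]=\E[a^2\mid Y]\le b$. Altogether,
\[
|(P_m-P)[a\phi_j]|\le\epsilon\|\phi_j\|^2+W_0+W_1+\lambda W_2\quad\text{for all }j,
\]
and taking expectations completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

For $s\le\tau$, we have $\Prob(X\ge s\mid Y,Z)=\ind{Y\ge s}/w(s)$. The integral in \eqref{eq:F} thus has conditional mean $q(Y)-q(0)$. The subtracted term equals $\ind{Y\le C}w(Y)(q(Y)-Y)$ and has conditional mean $q(Y)-Y$. Hence $\E[\Ginf\mid Y,Z]=Y$. By Lemma~\ref{lem:F}, $|\Ginf|\le\tau w(C\wedge\tau)\le\tau/g$. Since $\Prob(w(C\wedge\tau)\ge t)\le1/t$, we get $\E[w(C\wedge\tau)^2]\le1+\int_1^{1/g}2\,dt\le2/g$. This proves \eqref{eq:Ginf}.

We turn to \eqref{eq:xi}. Let $B=\#\{j\ne i:T_j\ge\tau\}\sim\mathrm{Bin}(n-1,h)$ and $U=n/(B+1)$. Since $\hat w(X_i)\le U$, Lemmas~\ref{lem:F} and~\ref{lem:exact} give
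\begin{equation}\label{eq:crude}
\xi_i^2\le2\tau^2(U^2+h^{-2}).
\end{equation}
With $B'\sim\mathrm{Bin}(n+1,h)$,
\[
\frac{n^2}{(k+1)^2}\Prob(B=k)\le\frac{2n^2}{(k+1)(k+2)}\Prob(B=k)\le\frac2{h^2}\Prob(B'=k+2).
\]
Thus $\E[U^2]\le2/h^2$ and $\E[\xi_i^2]\le6\tau^2/h^2$, which proves \eqref{eq:xi} when $nh<4$. Assume from now on that $nh\ge4$. Then $nh/2+1\le\frac34\E[B']$, and Chebyshev's inequality gives
\begin{equation}\label{eq:Utail}
\E\big[U^2\ind{U>2/h}\big]\le\frac2{h^2}\Prob(B'<nh/2+1)\le\frac{32}{nh^3}\cdot
\end{equation}

Let $H(s)=\Prob(T\ge s)=S(s-)/w(s)$, and define
\[
\zeta_0=\sup_{s\le\tau}\Big|\frac{R(s)}{nH(s)}-1\Big|,\qquad
\zeta_1=\sup_{t<\tau}\Big|\frac{\hat S(t)}{S(t)}-1\Big|,\qquad
\zeta_2=\sup_{t<\tau}\Big|\frac{\hat S^{-i}(t)}{S(t)}-1\Big| .
\]
The process $R/(nH)$ is a left-continuous martingale in its own filtration, with variance at most $1/(nh)$ at time $\tau$. By Doob's inequality, $\E[\zeta_0^2]\le4/(nh)$. The event $\mathcal A=\{\zeta_0\le1/2\}$ therefore has $\Prob(\mathcal A^c)\le16/(nh)$. From \eqref{eq:crude} and \eqref{eq:Utail},
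\begin{equation}\label{eq:bad}
\E[\xi_i^2\mathbf 1_{\mathcal A^c}]\le2\tau^2\Big(\frac5{h^2}\Prob(\mathcal A^c)+\frac{32}{nh^3}\Big)\le\frac{224\,\tau^2}{nh^3}\cdot
\end{equation}

The ratio $\hat w(s)/w(s)$ is the quotient of $\hat S(s-)/S(s-)$ by $R(s)/(nH(s))$. On $\mathcal A$, it follows that $|\hat w-w|\le2(\zeta_0+\zeta_1)/g$ on $[0,\tau]$. For $s<\tau$, put $r=q(s)-s$ and $\hat r=\hat q_i(s)-s$. Then $rS(s)=\int_s^\tau S$ and $\hat r\hat S^{-i}(s)=\int_s^\tau\hat S^{-i}$, so $|\hat r\hat S^{-i}(s)/S(s)-r|\le r\zeta_2$. Hence $|\hat q_i(s)-q(s)|\le(r+\hat r)\zeta_2\le2\tau\zeta_2$. By Lemmas~\ref{lem:F} and~\ref{lem:exact},
\begin{equation}\label{eq:good}
|\xi_i|\le\frac{4\tau}g(\zeta_0+\zeta_1+\zeta_2)\quad\text{on }\mathcal A .
\end{equation}

To bound $\zeta_1$, we use the martingale representation of the Kaplan-Meier estimator \citep[Section~2.6 and Theorem~3.2.3]{fleming}. Let $N$ count the observed events, and let $\Lambda$ be the cumulative hazard of $T^*$. Then $\mathsf M=N-\int R\,d\Lambda$ is a martingale with $d\langle\mathsf M\rangle=R(1-\Delta\Lambda)\,d\Lambda$, and
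\[
\frac{\hat S(t)}{S(t)}-1=-\int_{(0,t]}\frac{\hat S(s-)}{S(s)R(s)}\,d\mathsf M(s)\qquad\text{whenever }S(t)>0\text{ and }R(t)>0 .
\]
On $\mathcal A$, this integral is unchanged for $t<\tau$ if we insert the predictable factor $\ind{R(s)\ge nh/4}$. We have $1-\Delta\Lambda(s)=S(s)/S(s-)$ and $d(1/S)=d\Lambda/S$. The predictable variation of the modified integral is thus at most
\[
\frac4{nh}\int_{(0,\tau)}\frac{d\Lambda(s)}{S(s)S(s-)}\le\frac4{nhS(\tau-)^2}=\frac{4g^2}{nh^3}\cdot
\]
Doob's inequality gives $\E[\zeta_1^2\mathbf 1_{\mathcal A}]\le16g^2/(nh^3)$. The same bound holds for $\zeta_2$, because on $\mathcal A$ the sample without $O_i$ has at least $nh/2-1\ge nh/4$ subjects at risk throughout $[0,\tau]$. Also $\E[\zeta_0^2]\le4g^2/(nh^3)$, since $h\le g$. By \eqref{eq:good} and Minkowski's inequality, $\E[\xi_i^2\mathbf 1_{\mathcal A}]\le1600\,\tau^2/(nh^3)$. Adding \eqref{eq:bad} proves \eqref{eq:xi}. \qed

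\subsection{Proof of Theorem~\ref{thm:main}}

Define the true and empirical squared distances between learners,
\[
d_{kl}=\frac1V\sum_v\|\psihat_k^v-\psihat_l^v\|^2,\qquad
\hat d_{kl}=\frac1n\sum_v\sum_{i\in I_v}\big(\psihat_k^v(Z_i)-\psihat_l^v(Z_i)\big)^2 .
\]
We first show that, for each $\varepsilon\in(0,1]$, there is a random variable $W\ge0$ with $\E[W]\le8000\rho_n/\varepsilon$ such that, for all $k$ and $l$,
\begin{equation}\label{eq:pair}
\big|\that(k)-\that(l)-\ttil(k)+\ttil(l)\big|\le\varepsilon d_{kl}+W,\qquad |\hat d_{kl}-d_{kl}|\le\varepsilon d_{kl}+W .
\end{equation}

Fix $v$ and let $\epsilon=\varepsilon/4$. For $k<l$, write $f=\psihat_k^v-\psihat_l^v$ and $f^+=\psihat_k^v+\psihat_l^v$. By \eqref{eq:Ginf}, Lemma~\ref{lem:max} applies with $b=2/g$ to each of the three families
\[
(a,\phi)=\Big(\frac{\Ginf}\tau,\frac f{2M}\Big),\qquad\Big(1,\frac{ff^+}{4M^2}\Big),\qquad\Big(1,\frac{f^2}{4M^2}\Big),
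\]
indexed by the pairs $k<l$. In each family $|\phi|\le|f|/(2M)\le1$ and $2J+1\le K_n^2$. Since $\tau\le M$, there are variables $W^{(1)},W^{(2)},W^{(3)}\ge0$ such that, for all pairs,
\begin{align*}
|(P_m-P)[2\Ginf f]|&\le\epsilon\|f\|^2+W^{(1)},\\
|(P_m-P)[ff^+]|&\le\epsilon\|f\|^2+W^{(2)},\\
|(P_m-P)[f^2]|&\le\epsilon\|f\|^2+W^{(3)},
\end{align*}
and each has mean at most $64M^2(\log K_n+\kappa_m)/(\epsilon gm)$. Moreover,
\[
2|P_m[\xi f]|\le\epsilon P_m[f^2]+P_m[\xi^2]/\epsilon\le2\epsilon\|f\|^2+W^{(3)}+P_m[\xi^2]/\epsilon .
\]
The difference $\that(k)-\that(l)$ is the average over the folds of $P_m[ff^+-2\Ginf f-2\xi f]$. The difference $\ttil(k)-\ttil(l)$ is the average of $P[ff^+-2Yf]$, which equals $P[ff^+-2\Ginf f]$ by \eqref{eq:Ginf}. So \eqref{eq:pair} holds when $W$ is the average over the folds of $W^{(1)}+W^{(2)}+W^{(3)}+P_m[\xi^2]/\epsilon$. The bound on $\E[W]$ follows from \eqref{eq:xi}.

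\paragraph{Discrete super learner.} Let $\mathcal E_k=\ttil(k)-\theta^*=V^{-1}\sum_v\|\psihat_k^v-\psi^*\|^2$, so that $d_{kl}\le2\mathcal E_k+2\mathcal E_l$. Since $\that(\khat)\le\that(\ktilde)$, Equation~\eqref{eq:pair} gives
\[
\mathcal E_{\khat}-\mathcal E_{\ktilde}\le2\varepsilon(\mathcal E_{\khat}+\mathcal E_{\ktilde})+W .
\]
For $2\varepsilon=\gamma/(1+\gamma)$, this reads $\mathcal E_{\khat}\le(1+2\gamma)\mathcal E_{\ktilde}+(1+\gamma)W$, which proves \eqref{eq:disc}. For fixed $\gamma$, we have $\E[W]=O(\rho_n)$ and hence $W=O_\Prob(\rho_n)$. Since also $\mathcal E_{\khat}\ge\mathcal E_{\ktilde}$, both asymptotic results follow by letting $n\to\infty$ and then $\gamma\to0$.

\paragraph{Continuous super learner.} Let $\mathcal V(\alpha)=\frac12\sum_{k,l}\alpha_k\alpha_ld_{kl}$, and define $\hat{\mathcal V}$ likewise from $\hat d$. The variance decomposition gives
\begin{equation}\label{eq:var}
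\ttil(\alpha)=\sum_k\alpha_k\ttil(k)-\mathcal V(\alpha),\qquad \that(\alpha)=\sum_k\alpha_k\that(k)-\hat{\mathcal V}(\alpha).
\end{equation}
As $d_{kl}\le4M^2$, Equations~\eqref{eq:pair} and~\eqref{eq:var} imply, for all $\alpha,\alpha'\in\mathbb S$,
\[
|\that(\alpha)-\that(\alpha')-\ttil(\alpha)+\ttil(\alpha')|\le8M^2\varepsilon+2W .
\]
Hence $\ttil(\ahat)-\min_\alpha\ttil(\alpha)\le8M^2\varepsilon+2W$. If $\rho_n\le M^2$, the choice $\varepsilon=\sqrt{\rho_n}/M$ proves \eqref{eq:conv}. Otherwise \eqref{eq:conv} follows from $0\le\ttil\le4M^2$.

\paragraph{Q-aggregation.} Write $\alpha=\ahat^Q$, $j=\ktilde$, $\mathcal D=\sum_k\alpha_kd_{kj}$ and $\hat{\mathcal D}=\sum_k\alpha_k\hat d_{kj}$. By \eqref{eq:var}, the criterion of step 3c is $\sum_k\alpha_k\that(k)-\frac12\hat{\mathcal V}(\alpha)$. Its derivative at the minimizer, in the direction of the vertex $j$, is nonnegative. This means that
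\[
\sum_k\alpha_k\big(\that(k)-\that(j)\big)-\hat{\mathcal V}(\alpha)\le-\tfrac12\hat{\mathcal D}.
\]
We use \eqref{eq:pair} to replace each of the three empirical terms by its true counterpart, and obtain
\[
\ttil(\alpha)-\ttil(j)\le-\tfrac12\mathcal D+\varepsilon\big(\tfrac32\mathcal D+\mathcal V(\alpha)\big)+2W .
\]
Finally, $\mathcal D-\mathcal V(\alpha)=V^{-1}\sum_v\|\psihat_\alpha^v-\psihat_j^v\|^2\ge0$. For $\varepsilon=1/5$ the right-hand side is therefore at most $2W$, which proves \eqref{eq:Q}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The proof of Theorem~\ref{thm:main} depends on how the learners are trained only through Lemma~\ref{lem:max}, and on the validation responses only through \eqref{eq:xi}. Let $W^*$ be the maximum inside the expectation in Lemma~\ref{lem:max}, and let $\lambda=\epsilon/(4b)$.

In cases (a) and (b), the functions $\phi_j$ are independent of the triplets in $I_v$. Given these functions, the summands of $(P_m-P)[a\phi_j]$ are independent, centered and bounded by $2b$, with variance at most $b\|\phi_j\|^2$. The exponential bound at the start of the proof of Lemma~\ref{lem:max} then gives
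\begin{equation}\label{eq:mgf}
\E[e^{\lambda mW^*}]\le2J+1 .
\end{equation}
So the lemma holds with $0$ in place of $\kappa_m$, which proves (a). A split pseudo-observation is a standard pseudo-observation in a sample of size $m+1$. Hence \eqref{eq:xi} holds for it with $m+1$ in place of $n$, which proves (b).

For (c), we use a change of measure, as in \citet{russo}. Let $\Prob_1$ be the joint law of all the triplets, the randomization of the learners and the responses $(\Gamma_i+\sigma\epsilon_i)_{i\notin I_v}$. The variable $W^*$ is a function of these variables. Let $\Prob_0$ be the same law with $\Ginf_i$ in place of $\Gamma_i$. Under $\Prob_0$ the training input is independent of the fold $I_v$, so \eqref{eq:mgf} holds. Given the triplets, the two laws differ by a Gaussian shift, and \eqref{eq:xi} yields
\[
\mathrm{KL}(\Prob_1\|\Prob_0)=\sum_{i\notin I_v}\frac{\E[\xi_i^2]}{2\sigma^2}\le\frac{1000\,\tau^2}{\sigma^2h^3}\cdot
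\]
The Donsker-Varadhan inequality states that $\E_1[\lambda mW^*]\le\mathrm{KL}(\Prob_1\|\Prob_0)+\log\E_0[e^{\lambda mW^*}]$. Lemma~\ref{lem:max} thus holds with $1000\,\tau^2/(\sigma^2h^3)$ in place of $\kappa_m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By scaling, we take $\tau=1$. We start with part (a).

\paragraph{The law.} Let $Z\in\{0,\dots,D\}$, with $\Prob(Z=0)=1/2$ and $\Prob(Z=z)=p=1/(2D)$ for $z\ge1$. Set $t_0=1$, and choose $t_1,\dots,t_D\in(1/8,1/4)$ so that $t_0,\dots,t_D$ are linearly independent over $\mathbb Q$. Let $T^*=2$ if $Z=0$, and $T^*=t_Z$ otherwise. Independently, let $C=3$ with probability $g$, and $C=1/8$ otherwise. Then $Y=t_Z=\psi^*(Z)$, $\delta=\ind{C=3}$ and $h=g/2$. Example~\ref{ex:env} gives $\kappa_m\le D+1$.

Let $\mu=\E[Y]\ge1/2$. Let $N$ be the number of uncensored subjects, and $\bar Y$ their mean value of $Y$. Every observed censoring precedes every event, so $\hat\mu=\bar Y$ if $N\ge1$. From \eqref{eq:pobs} and \eqref{eq:F},
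\begin{equation}\label{eq:mcar}
\Gamma_i=\bar Y+\delta_i\frac{n-1}{N-1}(Y_i-\bar Y)\quad\text{if }N\ge2,\qquad
U_i:=\Ginf_i-Y_i=\Big(\frac{\delta_i}g-1\Big)(Y_i-\mu).
\end{equation}

\paragraph{What the training set reveals.} Let $\mathcal B$ be the event that every training set contains all four values of $(\delta,\ind{Z=0})$. Divide the folds into two groups, each with at least $n/3$ observations. Every training set contains one of the two groups, and each of the four values has probability at least $g/2$. Hence $\Prob(\mathcal B^c)\le8e^{-ng/6}$, where $ng\ge VD\ge c_2$.

On $\mathcal B$, the training pairs $(\Gamma_i,Z_i)$ determine the validation counts
\[
N_z^v=\#\{i\in I_v:Z_i=z,\ \delta_i=1\}.
\]
Indeed, by linear independence, $\bar Y$ differs from every $t_z$. By \eqref{eq:mcar}, $\bar Y$ is then the only response shared by two training subjects with different covariates, and $\delta_i=\ind{\Gamma_i\ne\bar Y}$. Any uncensored training subject gives $N$ through \eqref{eq:mcar}. The number $N\bar Y$ is an integer combination of $t_0,\dots,t_D$ in a unique way, and its coefficients are the uncensored counts in the whole sample. Subtracting the training counts leaves the $N_z^v$.

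\paragraph{The library.} Let $\lambda=gmp\ge1/2$, $x=\sqrt{D/(gm)}\le1$ and $\eta=x/136$. Put $s^v(0)=1$. For $z\ge1$, put $s^v(z)=-1$ if $N_z^v\ge\lambda$, and $s^v(z)=1$ otherwise. The first learner returns $\psi^*$. The second carries out the computation above and returns $\psi^*+\eta s^v$, using the counts it finds. It returns $\psi^*+\eta$ if a step of the computation is undefined. In all cases $\ttil(2)-\theta^*=\eta^2$.

\paragraph{The selection.} Let $A_v=m^{-1}\sum_{i\in I_v}s^v(Z_i)U_i$, with $s^v$ defined from the true counts, and let $m_z^v=\#\{i\in I_v:Z_i=z\}$. The terms with $Z_i=0$ have mean zero. For $z\ge1$,
\[
\sum_{i\in I_v:Z_i=z}U_i=-(\mu-t_z)\big(N_z^v/g-m_z^v\big),\qquad\mu-t_z\ge1/4 .
\]
We have $\E[m_z^v\mid N_z^v]=N_z^v+(m-N_z^v)p'$, where $p'=p(1-g)/(1-pg)$. Thus
\[
\E[N_z^v/g-m_z^v\mid N_z^v]=(1/g-1+p')(N_z^v-\lambda),\qquad 1/g-1+p'\ge1/(2g).
\]
The binomial variable $N_z^v$ has variance $\varsigma^2\ge3\lambda/4\ge3/8$ and fourth central moment at most $3\varsigma^4+\varsigma^2$. By H\"older's inequality, $\E|N_z^v-\lambda|\ge\varsigma^3/\sqrt{3\varsigma^4+\varsigma^2}\ge\sqrt\lambda/3$. Consequently,
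\[
\E[A_v]\ge\frac{D}{8gm}\cdot\frac{\sqrt\lambda}3\ge\frac x{34}\cdot
\]
The Cauchy-Schwarz inequality over the $D+1$ values of $z$, together with $\E[U\mid Z]=0$, gives $\E[A_v^2]\le(D+1)\E[U^2]/m\le2x^2$. The average $\bar A=V^{-1}\sum_vA_v$ satisfies the same two moment bounds. By the Paley-Zygmund inequality,
\[
\Prob(\bar A\ge2\eta)\ge p_0:=1/(8\cdot34^2).
\]
By \eqref{eq:xi}, the probability that $n^{-1}\sum_i|\xi_i|\ge\eta$ is at most a numerical multiple of $1/(ng^3x^2)=1/(VDg^2)\le1/c_2$. Choose $c_2$ so large that this probability and $\Prob(\mathcal B^c)$ are both at most $p_0/4$. Then, with probability at least $p_0/2$, the event $\mathcal B$ holds and
\[
\bar B:=\frac1n\sum_v\sum_{i\in I_v}s^v(Z_i)(\Gamma_i-Y_i)>\eta .
\]
On this event, giving weight $t$ to the second learner changes $\that$ by $t^2\eta^2-2t\eta\bar B$, which is strictly decreasing in $t\in[0,1]$. The criterion of step 3c is then strictly decreasing as well. All three rules therefore give full weight to the second learner. Their expected excess risk is at least $p_0\eta^2/2$, which proves (a).

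For (b), take the same law with $t_1=\dots=t_D=1/5$, so that $\kappa_m\le2$. Let $x=\sqrt{D/(gn)}$ and $\eta=x/136$. The library consists of $\psi^*$ and the $2^D$ fixed functions $\psi^*+\eta s$, with $s(0)=1$ and $s(z)=\pm1$ for $z\ge1$. We repeat the last step with the whole sample as a single block, that is with $n$ in place of $m$. The event $\mathcal B$ is not needed. With probability at least $p_0/2$, one of these functions has a smaller criterion than $\psi^*$, and then $\ttil(\khat)-\theta^*=\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

Under the hypothesis of (a), $\kappa_m/m\to0$ by dominated convergence, so $\rho_n\to0$. By \eqref{eq:disc}, $\limsup_n\E[\ttil(\khat)-\ttil(\ktilde)]\le8\gamma M^2$ for every $\gamma>0$. This proves (a), and we turn to (b).

\paragraph{What the training set reveals.} Let $\mathcal L_v$ be the set of rational linear combinations of the numbers $\Gamma_i$ and $T_i$, $i\notin I_v$. It is countable. Almost surely there are no ties below $\tau$. We index the observations by increasing time, with ranks in parentheses.

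Call $j\in I_v$ \emph{exposed} if it has some rank $r+1$ such that the observations of ranks $r,r+1,r+2,r+3$ have times below $\tau$ and indicators $0,1,0,1$, and the three other than $j$ are not in $I_v$. We claim that $T_j\in\mathcal L_v$ whenever $j$ is exposed.

Let $q_k$ be the restricted Kaplan-Meier mean of the observations of rank greater than $k$, with $q_n=\tau$. Suppose that $T_{(k+1)}<\tau$. The samples obtained by deleting rank $k$ and by deleting rank $k+1$ differ only in their $k$-th point. If this point is $(t,\delta)$, the restricted mean of the sample is
\[
a_k+\prod_{l<k}\Big(1-\frac{\delta_{(l)}}{n-l}\Big)\Big(q_{k+1}-\frac{\delta}{n-k}(q_{k+1}-t)\Big),
\]
where $a_k$, the contribution of the first $k-1$ points, is the same for both samples. Hence
\begin{equation}\label{eq:adj}
\Gamma_{(k+1)}-\Gamma_{(k)}=b_k\Big(\delta_{(k)}(q_{k+1}-T_{(k)})-\delta_{(k+1)}(q_{k+1}-T_{(k+1)})\Big),
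\end{equation}
where $b_k=\frac{n-1}{n-k}\prod_{l<k}(1-\delta_{(l)}/(n-l))$ is a positive rational number.

Let $j$ be exposed. Taking $k=r+2$ in \eqref{eq:adj} shows that $q_{r+3}-T_{(r+3)}\in\mathcal L_v$, so $q_{r+3}\in\mathcal L_v$. The number $q_{r+1}=q_{r+2}$ is a rational combination of $T_{(r+3)}$ and $q_{r+3}$, so it lies in $\mathcal L_v$ too. Adding \eqref{eq:adj} for $k=r$ and $k=r+1$ gives
\[
\Gamma_{(r+2)}-\Gamma_{(r)}=(b_{r+1}-b_r)(q_{r+1}-T_j).
\]
Since $\delta_{(r)}=0$, we have $b_{r+1}/b_r=(n-r)/(n-r-1)\ne1$, and the claim follows.

The only training time used in this argument is the event time $T_{(r+3)}=Y_{(r+3)}$. If $Y$ is a function of $Z$, we may thus define $\mathcal L_v$ with $Y_i$ in place of $T_i$, and it then depends only on the pairs $(\Gamma_i,Z_i)$.

\paragraph{A null set containing many validation covariates.} There is a Borel set $A$ with $P_{Y,Z}(A)>0$ and $(P_Y\otimes P_Z)(A)=0$. After removing a $P_Y$-null set of values of $y$, every section $A_y=\{z:(y,z)\in A\}$ is $P_Z$-null. In particular $\Prob(Z\in A_\tau)=0$, so we may assume that $A\subset(0,\tau)\times\mathbb R^d$. Define
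\[
\mathcal N_v=\bigcup_{y\in\mathcal L_v}A_y,\qquad \Phi_n=\frac1n\sum_v\sum_{j\in I_v}\ind{Z_j\in\mathcal N_v}.
\]
The union is indexed by the rational coefficient vectors. Hence $P_Z(\mathcal N_v)=0$, and the indicator of $\mathcal N_v$ is jointly measurable in $z$ and the training input. If $j$ is exposed and $(Y_j,Z_j)\in A$, then $Z_j\in\mathcal N_v$.

By the assumption on the densities, $T$ has a positive density on $(0,\tau)$, and $\pi(t)=\Prob(\delta=1\mid T=t)$ is continuous there with values in $(0,1)$. Condition on $O_j$, with $\delta_j=1$ and $T_j=t<\tau$. As $n\to\infty$, the nearest observed time to the left of $t$ and the two nearest to the right converge to $t$ in probability. Their indices are uniformly distributed among the other subjects. Given all the times, their indicators are independent with success probabilities given by $\pi$. The conditional probability that $j$ is exposed thus tends to $(1-1/V)^3\pi(t)(1-\pi(t))^2$. By dominated convergence,
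\[
\liminf_{n}\E[\Phi_n]\ge(1-1/V)^3\,\E\big[\delta\,\mathbf 1_A(Y,Z)\,\pi(Y)(1-\pi(Y))^2\big].
\]
The right-hand side is positive, because $\Prob(\delta=1\mid Y,Z)\ge g$ on $\{Y<\tau\}$. Since $0\le\Phi_n\le1$, there is $c_0>0$ such that $\Prob(\Phi_n\ge c_0)\ge c_0$ for all large $n$.

\paragraph{The library.} Let $L=4\tau/g$ and $\eta=L\sqrt{c_0}/2$, and take
\[
\psihat_1^v=\psi^*+L\,\mathbf 1_{\mathcal N_v},\qquad\psihat_2^v=\psi^*+\eta .
\]
Then $\ttil(1)=\theta^*$ and $\ttil(2)=\theta^*+\eta^2$. Let $\that^*=n^{-1}\sum_i(\Gamma_i-\psi^*(Z_i))^2$. Since $\Ginf_i-\psi^*(Z_i)\le L/4$, Equation~\eqref{eq:xi} gives
\[
\that(1)-\that^*\ge\frac{L^2}2\Phi_n-\frac{2L}n\sum_i|\xi_i|=\frac{L^2}2\Phi_n-o_\Prob(1).
\]
By Proposition~\ref{prop} and the law of large numbers, $\that(2)-\that^*=\eta^2+o_\Prob(1)$. On $\{\Phi_n\ge c_0\}$ we have $L^2\Phi_n/2\ge2\eta^2$. Therefore $\liminf_n\Prob(\khat=2)\ge c_0$, which proves (b). \qed

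\end{document}
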